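# A Sharp $N^{-2/5}$ Nash Gap for Decentralized Consumption Inertia with Private Risk and Logarithmic Utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Jeon (2026), households pay for every change in their consumption relative to the geometric average of their group. When all risk is common, mean field plans form an exact Nash equilibrium of the finite game. We determine how much of this survives when risk is private. We assume logarithmic utility, common preference and market parameters, bounded initial data, and a relative concern in $(0,1/2)$, the whole weak interaction range. The mean field consumption plans are then not even an approximate equilibrium. The gain from deviating stays bounded away from zero as the number $N$ of households grows, and we compute its leading term. For large $N$, every profile in which each household uses only its own shocks leaves an average gain of at least $cN^{-2/5}$ to fully informed deviations. This order is attained when households update their mean field spending on a common calendar with spacing $N^{-2/5}$. Households that also observe the benchmark can reduce the gain to $O(\sqrt{\log N/N})$.

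## 1 Introduction

A mean field equilibrium tells a household that it need not watch its neighbors. With independent shocks, the average of a large group is almost deterministic, so a forecast should serve nearly as well as an observation. For regular games this reasoning is a theorem, and the classical bound on the gain from deviating is of order $N^{-1/2}$ (Huang et al. 2006).

Jeon (2026) studies households that compare their consumption with a group benchmark and bear a proportional cost whenever their relative standard changes. With common risk he obtains much more than the classical bound, since mean field plans are an exact Nash equilibrium at every matching population size. With private risk he proves existence in the mean field game under weak interaction. He also shows that the stationary relative plans cannot be financed at the benchmark of a finite group, and he leaves approximation in finite groups open.

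We settle this question for logarithmic utility and common parameters, with arbitrary bounded initial data and throughout the weak interaction range. The obstacle is that households pay for the *total variation* of their relative standard. Each household revises on a set of dates of measure zero, and independent households revise on essentially disjoint sets. Their revisions therefore do not cancel. The benchmark converges to its forecast uniformly on compact intervals, but not in total variation.

Theorem 1 shows that the mean field consumption plans, which can be financed, fail for this reason. Up to a vanishing error, each household can gain at least a fraction $\theta$ of the average cost of all revisions after time zero, where $\theta$ is the relative concern.

One may try to repair the plans by smoothing them, staggering them, or giving households different roles. Theorem 2, our main result, limits all such repairs. If every plan depends only on its owner's shocks, the average gain from an informed deviation is at least $cN^{-2/5}$ for large $N$. The profile need not be symmetric, Markovian, or close to a mean field equilibrium. Theorem 3 shows that the exponent is exact, because a common calendar of revision dates attains it.

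The bound comes from information. Proposition 1 constructs plans that use the observed benchmark, can be financed, and leave a gain of $O(\sqrt{\log N/N})$.

### 1.1 Related Literature

The preferences are those of Choi et al. (2022). The game, the existence theorem, and the theory of the individual problem are due to Jeon (2026), and we quote what we need in Lemma 1 and Section 2.3. Numbered references are to the October version, in which exact implementation is Theorem 6 and the financing obstruction is Proposition C.1. The revised version (Choi and Jeon 2026) also states exact implementation for common risk. Lacker and Soret (2020) solve a frictionless relative consumption game.

Approximate equilibria built from mean field policies are treated by Huang et al. (2006), Carmona and Delarue (2018), and Djete and Touzi (2026). For singular controls see Guo and Xu (2019), Cao et al. (2022), and Cao et al. (2023). In these singular games a player pays for the variation of her own control. Here the controls of the others enter the variation as well.

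Failures of the approximate Nash property are known in other settings. Campi and Fischer (2018) give one with absorption and degenerate noise, and Nutz and Zhang (2021) give one with a discontinuous rank reward. Theorem 1 has a different cause, and Theorem 2 concerns all decentralized profiles. We know of no earlier bound with the exponent $2/5$ in this problem.

Two ingredients have familiar antecedents. Boundary layers arise when reflection is sampled at discrete dates (Asmussen et al. 1995) or slowed by quadratic costs (Liu et al. 2017). The comparison in Appendix B.1 is a form of the link between singular control and Dynkin games (Karatzas and Wang 2001). The main new estimate, Lemma 3, shows that every nearly optimal plan has concentrated revisions, even if the benchmark only has bounded variation.

Section 2 states the model and the main results, Section 3 interprets them, and Section 4 records their limits. Appendix A proves the results on the game, and Appendix B proves Lemmas 2 to 4.

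## 2 Model and Equilibrium

### 2.1 Market, Preferences, and Equilibrium

There are $N\ge2$ households and independent Brownian motions $W^1,\dots,W^N$. Let $\mathbb F^i$ be the augmented filtration of $W^i$, and let $\mathbb F$ be that of all the motions. Household $i$ trades a bank account with rate $r>0$ and one technology driven by $W^i$ with Sharpe ratio $\kappa>0$. Put $\xi^i_t=\exp(-(r+\kappa^2/2)t-\kappa W^i_t)$.

A plan $c^i$ is a positive $\mathbb F$ adapted càdlàg process. It can be financed from wealth $X_i$ if trading in these two assets funds it with nonnegative wealth. This requires
$$\mathbb E\int_0^\infty\xi^i_tc^i_t\,dt\le X_i,$$
and the inequality is sufficient for $\mathbb F^i$ adapted plans (Karatzas and Shreve 1998). Any plan below one that can be financed can also be financed, by saving the difference.

The benchmark is $\bar Y=\prod_j(c^j)^{1/N}$, and relative consumption is $h^i=c^i\bar Y^{-\theta}$. On other symbols a bar denotes the arithmetic average over households. With $\zeta^i=\log c^i$, log relative consumption is $v^i=\zeta^i-\theta\bar\zeta$, and utility is
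$$\mathbb E\int_{[0,\infty)}e^{-\delta t}\big(v^i_t\,dt-\alpha\,dv^{i,+}_t-\beta\,dv^{i,-}_t\big).\tag{1}$$
The integral includes the jump from an inherited reference $v^i_{0-}=x_i$. We assume
$$\delta>0,\qquad \beta\ge0,\qquad -\beta<\alpha<1/\delta,\qquad 0<\theta<1/2 .$$
The initial data are deterministic and satisfy $|\log X_i|+|x_i|\le A_0$.

Choose the unit of time so that $\delta=1$. For adapted càdlàg $f$ write
$$\langle f\rangle=\mathbb E\int_0^\infty e^{-t}f_t\,dt,\qquad \|f\|=\mathbb E\Big[|f_0|+\int_{(0,\infty)}e^{-t}|df_t|\Big].$$
Let $\mathcal V$ be the space where $\|f\|<\infty$. Note that $\langle|f|\rangle\le\|f\|$, with equality if $f$ is nonnegative and nondecreasing. Integration by parts shows that (1) is a positive affine transformation of $U_i(v^i)=U_{x_i}(v^i)$, where
$$U_x(v)=\langle v\rangle-k\|v-x\|,\qquad k=\frac{L-1}{L+1}\in(0,1),\qquad L=\frac{1+\delta\beta}{1-\delta\alpha}.\tag{2}$$
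We use (2) throughout. It satisfies $|U_x(v+f)-U_x(v)|\le2\|f\|$.

**Definition 1.** A *profile* consists of plans that can be financed and have all $v^i\in\mathcal V$, or equivalently all $\zeta^i\in\mathcal V$. The *gap* $\varepsilon_i$ is the supremum of the gain in $U_i$ over all such plans of household $i$, with the consumption of the others held fixed. A profile is *decentralized* if each $c^i$ is $\mathbb F^i$ adapted.

The Nash equilibria of Jeon (2026) are the profiles with zero gaps. Decentralized plans may depend on $N$ and on everyone's initial data.

The letters $c$ and $C$, without a household index, denote positive constants that may change from line to line. Unless stated otherwise they depend only on $(r,\kappa,k,\theta,A_0)$. We put $\rho_N=\sqrt{\log N/N}$.

### 2.2 Individual Policies

Drop the household index and set
$$g=r+\kappa^2/2-1,\qquad \nu=-(1-\theta)g,\qquad \Xi_t=\nu t-\kappa W_t .$$
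Against a deterministic log benchmark $y$, the plan $v$ costs $\langle e^{v+\Xi+p}\rangle$, where $p_t=\theta(y_t-gt)$.

Call any bounded deterministic càdlàg $p$ a *price shift*, and write $|p|_\infty$ for its supremum norm. Given a reference $x$, consider on the $W$ adapted elements of $\mathcal V$ the Lagrangian
$$\mathcal J_p(v)=U_x(v)-\langle e^{v+\Xi+p}\rangle .$$
Adding a constant to $p$ is equivalent to adding it to both the plan and the reference.

**Lemma 1** (Jeon 2026, Lemmas 1 and B.4, Theorems B.1 and B.4).

(i) *There are $a_0<\log(1-k)$, $b_0>\log(1+k)$, and a decreasing $H\in C^2[a_0,b_0]$ with*
$$\tfrac12\kappa^2H''+\nu H'-H+1-e^x=0,\quad H(a_0)=k,\quad H(b_0)=-k,\quad H'(a_0)=H'(b_0)=0 .$$
*If $v^0$ maximizes $\mathcal J_0$, then $v^0+\Xi$ is the reflection of $\Xi$ in $[a_0,b_0]$, started at the projection of $x$.*

(ii) *$\mathcal J_p$ has a unique maximizer $v^*$, and $|v^*-v^0|\le|p|_\infty$.*

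(iii) *The index $z=e^{v^*+\Xi+p}$ and the adjoint $\Psi_t=\mathbb E[\int_t^\infty e^{t-s}(1-z_s)\,ds\mid\mathcal F_t]$ satisfy*
$$|\Psi|\le k,\qquad \Psi\,dv^*=k|dv^*|\ \text{ on }[0,\infty).\tag{3}$$
*Conversely, a plan with bounded index that satisfies (3) is the maximizer.*

(iv) *For every $X>0$ there is $\lambda>0$ such that the maximizer of $\mathcal J_{p+\log\lambda}$ satisfies $\langle e^{v^*+\Xi+p}\rangle=X$. It is the unique optimal plan with budget $X$.*

(v) *If $p\le p'$, then $\mathcal J_p(v\vee w)+\mathcal J_{p'}(v\wedge w)\ge\mathcal J_p(v)+\mathcal J_{p'}(w)$.*

The adjoint is continuous because the filtration is Brownian. With $C_0=\max\{|a_0|,b_0\}$, parts (ii) and (iv) give, respectively,
$$|v^*+\Xi|\le|p|_\infty+C_0,\qquad \lambda X=\langle z\rangle=1-\Psi_0\in[1-k,1+k].\tag{4}$$

For $w\in\mathcal V$ with reference $x$, put $D=w-v^*$ and
$$\mathcal K(w)=\mathbb E\int_{[0,\infty)}e^{-t}\big(k|dw|-\Psi\,dw\big)\ge0 .$$
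Fubini's theorem and optional projection give $\mathbb E\int_{[0,\infty)}e^{-t}\Psi\,dD=\langle(1-z)D\rangle$. Hence
$$U_x(v^*)-U_x(w)=\mathcal K(w)-\langle zD\rangle,\tag{5}$$
$$\mathcal L(w):=\mathcal J_p(v^*)-\mathcal J_p(w)=\mathcal K(w)+\langle z(e^D-1-D)\rangle.\tag{6}$$
Identity (5) also holds for $\mathbb F$ adapted $w$, since independent information does not change $\Psi$. For $w\equiv x$ it gives $k\|v^*-x\|=\langle(1-z)(v^*-x)\rangle$, which bounds $\|v^*\|$ in terms of $|x|$ and $|p|_\infty$.

The next two lemmas are new. The first shows that large excursions from the band are charged at almost their full variation.

**Lemma 2.** *For each $q>1$ there is $R=R(q,\nu,\kappa,k)$ with the following property. Suppose $\max\{|p|_\infty,|x|\}\le K-R$, and let $\pi_K$ be the projection onto $[-K,K]$. For $W$ adapted $w\in\mathcal V$, the plan $\tilde w=v^0+\pi_K(w-v^0)$ satisfies*
$$k\|w-\tilde w\|+\mathcal L(\tilde w)\le q\,\mathcal L(w).$$

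The second shows that a plan with loss well below $\eta$ cannot be smooth on the time scale $\eta$. Write $\Delta_tf=f_{t+\eta}-f_t$.

**Lemma 3.** *Let $|p|_\infty+\|p\|\le K$. There are $c=c(K,\nu,\kappa,k)>0$ and an interval $I\subset[1,3]$, both independent of the reference, with the following properties.*

(i) *The event $A=\{|\Psi_s|\le k-c\text{ for all }s\in I\}$ has probability at least $c$.*

(ii) *Let $0<\eta\le c$, let $w\in\mathcal V$ be $W$ adapted with $\mathcal L(w)\le c\eta$, and let $w'$ be an independent copy. The dates $t$ with $[t,t+\eta]\subset I$ and*
$$\mathbb P\big(|\Delta_tw-\Delta_tw'|\ge\sqrt\eta\,\big)\ge c\sqrt\eta\tag{7}$$
*form a set of measure at least $c$.*

### 2.3 Mean Field Plans in a Finite Population

Treat each household as a type of weight $1/N$. A mean field equilibrium consists of a deterministic $y=\log Y$ and optimal price taking plans $v^{*i}=\log h^{*i}$ such that
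$$(1-\theta)y_t=\frac1N\sum_i\mathbb Ev^{*i}_t .\tag{8}$$
Since $\theta<1/2$, there is an equilibrium in which $y_t-gt$ is bounded and càdlàg (Jeon 2026, Theorem 5 and Corollary 3). Fix any such equilibrium. Its consumption plans are $\zeta^{*i}=v^{*i}+\theta y$, and they form a decentralized profile.

**Lemma 4.** (i) *The quantities $|y_t-gt|$, $|v^{*i}+\Xi^i|$, $|\log z^i|$, $\|y\|$, and $\|v^{*i}\|$ are at most $C$.*

(ii) *Almost surely, for all $t\ge0$ and $0<s\le1$,*
$$|y_{t+s}-y_t|\le C\sqrt s,\qquad |v^{*i}_{t+s}-v^{*i}_t|\le C\sqrt s+\sup_{u\le s}|\Xi^i_{t+u}-\Xi^i_t| .$$

(iii) *$\mathbb P(|\Psi^i_t|=k)=0$ for every $t>0$.*

**Theorem 1.** *Under the assumptions of Section 2.1, the profile $(\zeta^{*1},\dots,\zeta^{*N})$ has, for every $i$,*
$$\varepsilon_i=k\theta\Big(\frac1N\sum_j\mathbb E\int_{(0,\infty)}e^{-t}|dv^{*j}_t|+(1-\theta)\int_{(0,\infty)}e^{-t}|dy_t|\Big)+O(\rho_N).\tag{9}$$
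*The leading term is at least $c$.*

### 2.4 The Best Decentralized Profiles

**Theorem 2.** *Under the assumptions of Section 2.1, there are $c>0$ and $N_0$, depending only on $(r,\kappa,k,\theta,A_0)$, such that every decentralized profile with $N\ge N_0$ satisfies*
$$\frac1N\sum_i\varepsilon_i\ge cN^{-2/5}.$$

The proof extracts a deterministic benchmark from the profile itself, so it needs no uniqueness or stability of the mean field equilibrium. Lemma 2 shows that small gaps force most plans to be nearly optimal against this benchmark. Lemma 3 then forces the realized benchmark to have excess variation, and households pay for it while they are inside their bands.

**Theorem 3.** *Under the assumptions of Section 2.1, there is a constant $C_*$ such that, for every $\eta\in(0,1]$, the plans*
$$\zeta^i_t=\zeta^{*i}_{\eta\lfloor t/\eta\rfloor}-C_*\eta$$
*form a decentralized profile with*
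$$\max_i\varepsilon_i\le C\big(\eta+\eta^{-1/4}N^{-1/2}\big).$$

Taking $\eta=N^{-2/5}$ and combining the two theorems gives the exact order.

**Corollary 1.** *Under the same assumptions and for $N\ge N_0$, the infimum of $\max_i\varepsilon_i$ over decentralized profiles lies between $cN^{-2/5}$ and $CN^{-2/5}$.*

## 3 Economic Implications

### 3.1 The Length of the Calendar

An informal count explains the exponent. Delaying revisions by up to $\eta$ costs about $\eta$. During one period, a household is near an end of its band with probability about $\sqrt\eta$, and it then revises by about $\sqrt\eta$. Its revision therefore has variance of order $\eta^{3/2}$.

The average revision misses its forecast by about $\eta^{3/4}N^{-1/2}$ per period, or $\eta^{-1/4}N^{-1/2}$ per unit of time. A longer calendar lets more forecast errors cancel before anyone pays for them. The two costs balance at $\eta=N^{-2/5}$.

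### 3.2 Observing the Benchmark

A household that observes $\bar Y$ would like to spend $h^{*i}\bar Y^\theta$, but it cannot hedge the shocks of its neighbors. It can afford to follow them if it lowers its standard whenever the ratio of the benchmark to its forecast sets a new record.

**Proposition 1.** *Under the assumptions of Section 2.1, there is a profile satisfying*
$$c^i_t=h^{*i}_t\,\bar Y_t^\theta\Big(\max_{s\le t}\bar Y_s/Y_s\Big)^{-\theta}\tag{10}$$
*for which $\max_i\varepsilon_i\le C\rho_N$.*

Since $\rho_N=o(N^{-2/5})$, observing one aggregate is enough to improve on every decentralized profile.

### 3.3 Households That Cannot Observe Others

If deviations are also confined to private information, exact equilibria can exist, but they need not be mean field equilibria.

**Proposition 2.** *Under the assumptions of Section 2.1, let all households have the same wealth and the same reference $x$. Give each the optimal plan of an isolated household, with no relative concern and reference $x/(1-\theta)$. For every $N$, no household $i$ gains from an $\mathbb F^i$ adapted deviation. If $g\ne0$, these plans are not a mean field equilibrium.*

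Such households hold their spending constant between revisions. Following the forecast would offset none of the actual movements of the benchmark and would only add variation.

## 4 Discussion

### 4.1 Scope of the Results

*Ingredients.* The lower bound requires private risk, relative concerns, and inertia together. With common risk only, the gap is zero by Theorem 6 of Jeon (2026). With $\theta=0$ there is no interaction. With $L=1$ and no finite variation requirement, logarithmic utility separates a household's consumption from that of the others, so the Merton plans are an exact decentralized equilibrium.

*Information.* The deviation used in Theorem 2 may depend on the shocks of all households. Proposition 2 shows that some information about others is necessary. The deviation used in Theorem 1 needs only the deviator's own shocks and the average log consumption of the others.

*Constants.* We have not optimized $c$, $C$, or $N_0$, so the results say nothing quantitative about small groups.

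### 4.2 Open Problems

We do not treat power utility, heterogeneous preferences, a mixture of common and private risk, or $\theta\ge1/2$. The rate in Proposition 1 is only an upper bound. The best rate when the benchmark is published with a delay also remains open.

## Appendix A. Proofs of the Main Results

For a process $M$ with $M_0=0$, write $\widehat M_t=\sup_{s\le t}M_s$. If household $i$ deviates to $\hat\zeta$, its log relative consumption becomes
$$\hat v=\hat\zeta-\theta\bar\zeta-\frac\theta N(\hat\zeta-\zeta^i).\tag{A.1}$$

### A.1 Two Estimates

**Lemma A.1.** *Let $f^j\in\mathcal V$ be $\mathbb F^j$ adapted, with $|f^j+\Xi^j|\le C$ and $N^{-1}\sum_j\|f^j\|\le C$. Then $M=N^{-1}\sum_j(f^j-\mathbb Ef^j)$ satisfies*
$$\langle|M|\rangle+\|\widehat M\|\le C\rho_N .$$

*Proof.* Fix $T\ge1$. The measure $N^{-1}\sum_j\mathbb E|df^j|$ has mass at most $Ce^T$ on $(0,T]$. Choose a grid $(t_n)$ of $[0,T]$ with at most $CNe^T$ points such that each open cell has mass at most $1/N$. Let $O^j_n=\sup_{t_n\le t<t_{n+1}}|f^j_t-f^j_{t_n}|$. Then
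$$\sup_{t\le T}|M_t|\le\max_n|M_{t_n}|+\max_n\Big|\frac1N\sum_j(O^j_n-\mathbb EO^j_n)\Big|+\frac2N .$$
Both $|f^j_{t_n}|$ and $O^j_n$ are at most $C+2\sup_{t\le T}|\Xi^j_t|$, which has subgaussian norm at most $CT$. By independence, each average on the right has subgaussian norm at most $CT/\sqrt N$. The maximal inequality for subgaussian variables gives $\mathbb E\sup_{t\le T}|M_t|\le CT^{3/2}\rho_N$. Integrate against $e^{-T}$ and use $\|\widehat M\|=\langle\widehat M\rangle$. ∎

**Lemma A.2.** *In any profile, every deviation of household $i$ satisfies*
$$U_i(\hat v)\le U_i(v^{*i})+C\langle|\bar\zeta-y|\rangle+\frac CN\langle|\zeta^i-\zeta^{*i}|\rangle .$$

*Proof.* By (5), $U_i(\hat v)-U_i(v^{*i})\le\langle z^i(\hat v-v^{*i})\rangle$. By (A.1),
$$\hat v-v^{*i}=\Big(1-\frac\theta N\Big)(\hat\zeta-\zeta^{*i})-\theta(\bar\zeta-y)+\frac\theta N(\zeta^i-\zeta^{*i}).$$
Since $e^{-t}z^i=\lambda_i\xi^ie^{\zeta^{*i}}$ and the mean field budget binds,
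$$\langle z^i(\hat\zeta-\zeta^{*i})\rangle\le\langle z^i(e^{\hat\zeta-\zeta^{*i}}-1)\rangle\le0 .$$
For the other two terms use $z^i\le C$. ∎

### A.2 Proofs of Theorem 1 and Propositions 1 and 2

Here and in Section A.3, let $M=N^{-1}\sum_j(v^{*j}-\mathbb Ev^{*j})$. The average of the $\zeta^{*j}$ is $y+M$. By Lemma 4, $M$ is continuous and Lemma A.1 applies.

*Proof of Theorem 1.* Under the mean field plans, $v^i=v^{*i}-\theta M$. On $(0,\infty)$, equation (8) gives
$$dv^i=\Big(1-\frac\theta N\Big)dv^{*i}-\frac\theta N\sum_{j\ne i}dv^{*j}+\theta(1-\theta)\,dy .$$
The measure $dv^{*j}$ is carried by $\{t:|\Psi^j_t|=k\}$. By Lemma 4(iii) and Fubini's theorem, this set is almost surely null for any locally finite random measure on $(0,\infty)$ that is independent of $W^j$. The $N+1$ measures in the display are therefore mutually singular, and their variations add. Since $\langle M\rangle=M_0=0$, the difference $U_i(v^{*i})-U_i(v^i)$ equals the leading term of (9) up to $O(1/N)$.

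By Lemmas A.1 and A.2, no deviation yields more than $U_i(v^{*i})+C\rho_N$. The deviation $\hat\zeta=\zeta^{*i}+\theta(M-\widehat M)$ lies below $\zeta^{*i}$, so it can be financed. It gives
$$\hat v=v^{*i}-\theta\widehat M-\frac{\theta^2}N(M-\widehat M),$$
whose utility is at least $U_i(v^{*i})-C\rho_N$. This proves (9). Finally, Lemma 4(i) gives $\mathbb E|v^{*j}_1-v^{*j}_0|\ge\mathbb E(|\Xi_1|-C)^+\ge c$. ∎

*Proof of Proposition 1.* Put $\zeta^i=\zeta^{*i}+\frac\theta{1-\theta}(M-\widehat M)$. These plans lie below $\zeta^{*i}$ and can be financed. They satisfy
$$\bar\zeta-y=\frac{M-\theta\widehat M}{1-\theta},\qquad v^i=v^{*i}-\theta\widehat M .$$
The first expression is at most $\widehat M$, with equality whenever $M=\widehat M$. Its running maximum is thus $\widehat M$, which gives (10). Since $U_i(v^i)\ge U_i(v^{*i})-2\|\widehat M\|$, Lemmas A.1 and A.2 bound the gap. ∎

*Proof of Proposition 2.* The proof of Lemma 4 also covers a zero relative concern, so part (iii) holds for the isolated plans $\zeta^j$. If $\hat\zeta$ is $\mathbb F^i$ adapted, then $d\hat\zeta$ and $\sum_{j\ne i}d\zeta^j$ are mutually singular on $(0,\infty)$, as above. Up to a constant, the deviator's utility is therefore $(1-\theta/N)U_{x'}(\hat\zeta)$, where
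$$x'=\frac{x+\theta(1-1/N)\zeta^i_0}{1-\theta/N}.$$
This is a convex combination of $x/(1-\theta)$ and $\zeta^i_0$. Moving the reference toward $\zeta^i_0$ preserves (3), so $\zeta^i$ remains optimal.

Suppose the plans were a mean field equilibrium. Its benchmark $y=\mathbb E\zeta^i$ has $y_t-gt$ bounded, so Lemma 4(iii) makes $d(\zeta^i-\theta y)$ singular to $dy$. The measure $d\zeta^i$ is singular to $dy$ as well. Hence $dy=0$, which contradicts $g\ne0$. ∎

### A.3 Proof of Theorem 3

Write $f^\eta_t=f_{\eta\lfloor t/\eta\rfloor}$. For $f\in\mathcal V$ we have
$$\|f^\eta\|\le\|f\|,\qquad \langle|f-f^\eta|\rangle\le\eta\|f\| .$$

*Budgets.* Let $u=(\zeta^{*i})^\eta-\zeta^{*i}$. Lemma 4 gives $\langle|u|\rangle\le C\eta$ and $\langle u^2e^{|u|}\rangle\le C\eta$, so $\langle z^i(e^u-1)\rangle\le C\eta$. By (4), the sampled plan costs at most $(1+C\eta)X_i$. A suitable factor $e^{-C_*\eta}$ restores the budget.

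*Gaps.* The profile has
$$\bar\zeta=y^\eta+M^\eta-C_*\eta,\qquad v^i=(v^{*i})^\eta-\theta M^\eta-(1-\theta)C_*\eta .$$
Thus $U_i(v^i)\ge U_i(v^{*i})-C\eta-2\|M^\eta\|$, and Lemma A.2 gives $\varepsilon_i\le C(\eta+\|M^\eta\|)$.

*Sampled noise.* Since $v^{*j}$ is continuous after time zero,
$$(\Delta_tv^{*j})^2=2\int_{(t,t+\eta]}(v^{*j}_{t+\eta}-v^{*j}_s)\,dv^{*j}_s .$$
By Lemma 4(ii), the integrand is bounded in absolute value by $C\sqrt\eta+\sup_{u\le\eta}|\Xi^j_{s+u}-\Xi^j_s|$. By the strong Markov property, the optional projection of this bound is at most $C\sqrt\eta$.

Put $m_n=N^{-1}\sum_j\mathbb E\int_{(n\eta,(n+1)\eta]}|dv^{*j}|$. Independence gives $\mathbb E(\Delta_{n\eta}M)^2\le C\sqrt\eta\,m_n/N$. The Cauchy–Schwarz inequality yields
$$\|M^\eta\|\le C\frac{\eta^{1/4}}{\sqrt N}\Big(\sum_ne^{-(n+1)\eta}\Big)^{1/2}\Big(\sum_ne^{-(n+1)\eta}m_n\Big)^{1/2}\le C\eta^{-1/4}N^{-1/2}.\qquad∎$$

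### A.4 Proof of Theorem 2

Fix a decentralized profile. We may assume $\bar\varepsilon\le1$. In this proof $y$, $v^{*i}$, and $M$ are built from the profile and do not refer to the equilibrium of Section 2.3.

*Step 1: bounded variation.* Let $Q=N^{-1}\sum_j\|\zeta^j\|$. Household $i$ can deviate to the constant consumption $rX_i$. Its budget and Jensen's inequality give $\langle\zeta^i\rangle\le C$, so $\langle\hat v-v^i\rangle\ge-C$. Moreover,
$$\|\hat v-x_i\|\le\theta Q+C,\qquad \|v^i-x_i\|\ge\|\zeta^i\|-\theta Q-C .$$
Averaging gives $\bar\varepsilon\ge k(1-2\theta)Q-C$. Hence $Q\le C$.

*Step 2: a deterministic benchmark.* Fix $q\in(1,2)$ with $2\theta q<1$, and take $R$ from Lemma 2. Let $K$ be a constant chosen below. Define
$$w^i=\zeta^i-\theta y,\qquad \tilde w^i=v^{0,i}+\pi_K(w^i-v^{0,i}),$$
where $y_t$ solves
$$(1-\theta)y_t=\frac1N\sum_i\mathbb E\tilde w^i_t .\tag{A.2}$$
The right side is bounded, continuous, and nonincreasing in $y_t$, so there is exactly one solution. The same monotonicity gives
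$$(1-\theta)|y_t-y_s|\le\frac1N\sum_i\mathbb E\big(|\zeta^i_t-\zeta^i_s|+|v^{0,i}_t-v^{0,i}_s|\big).$$
Thus $y\in\mathcal V$. Since $|\tilde w^i+\Xi^i|\le K+C_0$, the shift $p_t=\theta(y_t-gt)$ satisfies
$$|p|_\infty\le\frac\theta{1-\theta}(K+C_0).$$

Let $v^{*i}$ be the optimal price taking plan against $y$, with multiplier $\lambda_i$. By (4), $|\log\lambda_i|$ has a bound independent of $K$. Because $\theta/(1-\theta)<1$, we can fix $K$ so that
$$\max\{|p+\log\lambda_i|_\infty,\ |x_i|\}\le K-R\quad\text{for all }i .$$
Now $|p|_\infty$, $\|p\|$, $\|v^{*i}\|$, and $N^{-1}\sum_j\|\tilde w^j\|$ are at most $C$. Let $\mathcal K_i$ and $\mathcal L_i$ refer to the shift $p+\log\lambda_i$, and put $\varphi^i=w^i-\tilde w^i$. Lemma 2 gives
$$k\|\varphi^i\|+\mathcal L_i(\tilde w^i)\le q\,\mathcal L_i(w^i).\tag{A.3}$$

*Step 3: the deviation.* Let $M=N^{-1}\sum_j(\tilde w^j-\mathbb E\tilde w^j)$, and let $M^i$ be the same sum without its $i$th term. Define
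$$\Gamma_i=U_i(v^{*i})-U_i(w^i-\theta M^i).$$
We claim that
$$\Gamma_i\ge\mathcal L_i(w^i),\qquad \Gamma_i\ge\mathcal K_i(w^i-\theta M^i).\tag{A.4}$$
The process $M^i$ is centered and independent of $W^i$, so Jensen's inequality gives $U_i(w^i-\theta M^i)\le U_i(w^i)$. The plan $w^i$ satisfies the budget that $v^{*i}$ exhausts, and the first claim follows. The second follows from (5), because $\langle z^iM^i\rangle=0$ and the budget gives $\langle z^i(w^i-v^{*i})\rangle\le0$.

By (A.2), $\bar\zeta=y+M+\bar\varphi$. The deviation $\hat\zeta^i=v^{*i}+\theta y+\theta(M-\widehat M)$ lies below the price taker's plan, so it can be financed. Before and after the deviation,
$$v^i=w^i-\theta M-\theta\bar\varphi,\qquad \hat v^i=v^{*i}-\theta\widehat M-\theta\bar\varphi-\frac\theta N(\hat\zeta^i-\zeta^i).$$
The running term $\theta\langle\bar\varphi\rangle$ cancels between the two utilities. Hence
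$$\varepsilon_i\ge\Gamma_i-2k\theta\|\bar\varphi\|-2\|\widehat M\|-2\|M-M^i\|-\frac2N\|\hat\zeta^i-\zeta^i\| .$$
The last two terms average to $O(1/N)$, and Lemma A.1 bounds $\|\widehat M\|$. By (A.3) and (A.4), $k\|\bar\varphi\|\le q\bar\Gamma$. Therefore
$$\bar\varepsilon\ge(1-2\theta q)\bar\Gamma-C\rho_N .\tag{A.5}$$

*Step 4: unavoidable noise.* Put $\eta=N^{-2/5}$. Since $\rho_N=o(\eta)$, it suffices to prove $\bar\Gamma\ge c\eta$ for large $N$. Absorb $\log\lambda_i$ into the plan and the reference of household $i$. All households then face the same shift $p$, so Lemma 3 applies with one interval $I$.

Suppose $\bar\Gamma\le c_1\eta$, where $c_1$ is a quarter of the constant in Lemma 3. Otherwise there is nothing to prove. By (A.3) and (A.4), at least half of the households have $\mathcal L_j(\tilde w^j)\le2\Gamma_j\le4c_1\eta$. By Lemma 3(ii) and Fubini's theorem, there is a set $T$ of measure at least $c$ with the following property. For $t\in T$ we have $[t,t+\eta]\subset I$, and at least $cN$ of the plans $\tilde w^j$ satisfy (7).

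Fix $i$ and $t\in T$. Let $\upsilon_j$ be the difference between $\Delta_t\tilde w^j$ and an independent copy. The number of $j\ne i$ with $|\upsilon_j|\ge\sqrt\eta$ is a sum of independent indicators. Its mean is at least $cN\sqrt\eta$, which tends to infinity, so it exceeds half its mean with probability at least $1/2$. Symmetrization and Khintchine's inequality give
$$\mathbb E|\Delta_tM^i|\ge\frac1{2N}\mathbb E\Big|\sum_{j\ne i}\upsilon_j\Big|\ge\frac cN\,\mathbb E\Big(\sum_{j\ne i}\upsilon_j^2\Big)^{1/2}\ge c\,\eta^{3/4}N^{-1/2}.$$

Let $f=w^i-\theta M^i$, and let $A_i$ be the event of Lemma 3(i). A centered variable $\chi$ satisfies $\mathbb E|m+\chi|\ge\frac12\mathbb E|\chi|$ for every constant $m$. Applying this conditionally on $W^i$ and using (A.4), we obtain
$$\Gamma_i\ge c\,\mathbb E\Big[\mathbf 1_{A_i}\int_I|df|\Big]\ge\frac c\eta\int_T\mathbb E\big[\mathbf 1_{A_i}|\Delta_tf|\big]\,dt\ge c\,\eta^{-1/4}N^{-1/2}=c\eta .$$
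This holds for every $i$, and (A.5) completes the proof. ∎

## Appendix B. Individual Optimization

### B.1 Comparison of Adjoints

Fix a price shift $p$. *Problem $(t,x)$* has shift $p_{t+\cdot}$ and reference $x$, and $\psi(t,x)$ denotes its adjoint at time zero.

Run problems $(t_1,x_1)$ and $(t_2,x_2)$ with the same Brownian motion. Let $\tau$ be the first time at which the first plan decreases or the second increases. By (3) and continuity, $\Psi^1_\tau\le\Psi^2_\tau$ on $\{\tau<\infty\}$. Before $\tau$, the first plan is at least $x_1$ and the second is at most $x_2$. Stopping both adjoints at $\tau$ gives
$$\psi(t_1,x_1)-\psi(t_2,x_2)\le\mathbb E\int_0^\tau e^{-s+\Xi_s}\big(e^{x_2+p_{t_2+s}}-e^{x_1+p_{t_1+s}}\big)\,ds .\tag{B.1}$$
The subtracted integral is at most $\langle z^1\rangle\le2$, so both integrals are finite. In particular,
$$0\le\psi(t,x)-\psi(t,x+m)\le2(e^m-1)\qquad(m\ge0).\tag{B.2}$$

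Define
$$a(t)=\max\{x:\psi(t,x)=k\},\qquad b(t)=\min\{x:\psi(t,x)=-k\}.$$
By (4), a reference with $|x|>|p|_\infty+C_0$ forces an initial jump. Hence $|a(t)|$ and $|b(t)|$ are at most $|p|_\infty+C_0$.

Let $S=v^*+\Xi$. For each $t$, almost surely,
$$\Psi_t=\psi(t,S_t),\qquad a(t)\le S_t\le b(t).\tag{B.3}$$
Indeed, given $\mathcal F_t$, the plan $v^*_{t+\cdot}+\Xi_t$ satisfies (3) for problem $(t,S_t)$. It is therefore optimal there, and it has no initial jump. If $x<a(t)$, the optimal plan for $(t,a(t))$ starts at or above $a(t)$ with adjoint $k$. It then satisfies (3) for $(t,x)$, so the optimal plan for $(t,x)$ jumps. This proves $S_t\ge a(t)$, and the upper bound is symmetric.

We use (B.3) at countably many dates. The inequalities derived from it below extend to all dates, and to left limits of $S$, because $\Psi$ and $\psi(t,\cdot)$ are continuous.

### B.2 Proof of Lemma 4

Equations (4) and (8) give
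$$(1-\theta)\sup_t|y_t-gt|\le\theta\sup_t|y_t-gt|+C .$$
Since $\theta<1/2$, the supremum is at most $C$. The rest of (i) follows from (4), (8), and the bound on $\|v^*\|$ after (6).

Let $\varpi(s)=\sup_{|t'-t|\le s}|p_{t'}-p_t|$, which is finite. By (B.1), for $|t'-t|\le s$,
$$\psi(t,x+\varpi(s))\le\psi(t',x)\le\psi(t,x-\varpi(s)).$$
Hence the boundaries $a$ and $b$ of each household have modulus $\varpi$.

Suppose $v^*$ increases somewhere in $(t,t+s]$, and let $u$ be the last point of the support of $dv^{*+}$ restricted to that interval. Then $\Psi_u=k$, so $S_u\le a(t)+\varpi(s)\le S_t+\varpi(s)$, and $v^*_{t+s}\le v^*_u$. Together with the symmetric argument, this yields
$$|v^*_{t+s}-v^*_t|\le\varpi(s)+\sup_{u\le s}|\Xi_{t+u}-\Xi_t| .$$
Take expectations and use (8). For $s\le1$ we get
$$(1-\theta)|y_{t+s}-y_t|\le\varpi(s)+C\sqrt s,\qquad\text{hence}\qquad \varpi(s)\le\frac\theta{1-\theta}\varpi(s)+C\sqrt s .$$
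Thus $\varpi(s)\le C\sqrt s$, which proves (ii).

On $\{\Psi_t=k\}$ we have $S_t=a(t)$, and $v^*$ does not decrease near $t$. For all small $s$,
$$\Xi_t-\Xi_{t-s}\le S_t-S_{t-s}\le a(t)-a(t-s)\le C\sqrt s .$$
By the law of the iterated logarithm this event is null. The case $\Psi_t=-k$ is symmetric. ∎

### B.3 Proof of Lemma 2

Constants here depend only on $(\nu,\kappa,k)$. Assume $\mathcal L(w)<\infty$ and $R\ge C_0$. Let $\sigma_\pm$ be the first time at which $\pm(w-v^0)>K$, and put $\sigma=\sigma_+\wedge\sigma_-$.

*Step 1: the gain from truncation.* The running payoff $v-e^{v+\Xi+p}$ is concave in $v$, and its maximizer lies within $K$ of $v^0$. Truncation therefore does not lower it.

Put $\varphi=w-\tilde w$. At time zero, $|x-v^0_0|\le K$ gives $|w_0-x|=|\tilde w_0-x|+|\varphi_0|$. Before $\sigma$ the two plans agree. Both $\pi_K(w-v^0)$ and $\varphi$ are nondecreasing functions of $w-v^0$, so their variations add up to that of $w-v^0$. Thus on $[\sigma,\infty)\cap(0,\infty)$,
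$$|dw|\ge|d\tilde w|+|d\varphi|-2|dv^0| .$$
The strong Markov property of the reflected motion gives $\mathbb E\int_{(\sigma,\infty)}e^{-t}|dv^0|\le C\,\mathbb Ee^{-\sigma}$. Hence
$$k\|\varphi\|+\mathcal L(\tilde w)\le\mathcal L(w)+C\,\mathbb Ee^{-\sigma}.\tag{B.4}$$

*Step 2: large excursions are rare.* Let $K'=K-R$, let $v^\sharp$ maximize $\mathcal J_{-K'}$, and put $u=v^\sharp\vee w$. By Lemma 1(v),
$$\mathcal J_{-K'}(v^\sharp)-\mathcal J_{-K'}(u)\le\mathcal J_p(v^\sharp\wedge w)-\mathcal J_p(w)\le\mathcal L(w).$$

Extend $H$ by constants, and let $V\in C^2(\mathbb R)$ be the primitive for which
$$\mathcal GV(m):=\tfrac12\kappa^2V''(m)+\nu V'(m)-V(m)+m-e^m$$
vanishes on $[a_0,b_0]$. The derivative of $\mathcal GV$ is $1+k-e^m$ above $b_0$ and $1-k-e^m$ below $a_0$. Lemma 1(i) gives
$$\mathcal GV(m)\le-c\operatorname{dist}(m,[a_0,b_0]).$$
Choose a smooth convex $\Theta$ that vanishes on $(-\infty,b_0+1]$ and has slope one on $[b_0+2,\infty)$. For a small $c_2>0$, the function $\tilde V=V+c_2\Theta$ still satisfies $|\tilde V'|\le k$ and $\mathcal G\tilde V\le0$.

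Let $S'=u+\Xi-K'$, with $S'_{0-}=x-K'\le0$. By Itô's formula,
$$e^{-t}\tilde V(S'_t)+\int_0^te^{-s}(S'_s-e^{S'_s})\,ds-k\int_{[0,t]}e^{-s}|du_s|$$
is a supermartingale from time $0-$, and it is dominated by an integrable variable. The same holds with $V$ in place of $\tilde V$. With $V$ and the plan $v^\sharp$, the process is a martingale.

Use $\tilde V$ up to $\sigma_+$ and $V$ afterwards. Since $\Theta(S'_{0-})=0$, we obtain
$$c_2\,\mathbb E\big[e^{-\sigma_+}\Theta(S'_{\sigma_+})\big]\le\mathcal J_{-K'}(v^\sharp)-\mathcal J_{-K'}(u)\le\mathcal L(w).$$
On $\{\sigma_+<\infty\}$ we have $S'_{\sigma_+}\ge R+a_0$, so $(R-C)\,\mathbb Ee^{-\sigma_+}\le C\mathcal L(w)$.

The same bound holds for $\sigma_-$. To see this, use the shift $+K'$, the minimum of its optimal plan and $w$, and a convex $\Theta$ supported below $a_0-1$. For large $R$, the last term of (B.4) is at most $(q-1)\mathcal L(w)$. ∎

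### B.4 Proof of Lemma 3

Constants here depend only on $(K,\nu,\kappa,k)$.

*Step 1: good dates.* Call $t\in[1,2]$ *good* if
$$|p_{t+s}-p_t|\le C\min\{|s|,1\}\quad\text{for all }s\ge-1 .$$
The measure $|dp|$ has mass at most $e^4K$ on $(0,4]$. By the Hardy–Littlewood maximal inequality, we can fix $C$ so that the good dates have measure at least $1/2$. We claim that, for good $t$ and $|s|\le1$,
$$\psi(t,x+C_1|s|)\le\psi(t+s,x)\le\psi(t,x-C_1|s|).\tag{B.5}$$

Put $\hat r=1-\nu-\kappa^2/2$ and
$$\Phi(s,T)=\int_0^Te^{-\hat ru+p_{t+s+u}}\,du .$$
We first show that $|\log\Phi(s,T)-\log\Phi(0,T)|\le C_1|s|$ for all $T>0$. For $T\le|s|$ this is immediate. Otherwise put $f(u)=e^{p_{t+u}}-e^{p_t}$. The function $\Phi(\cdot,T)$ is absolutely continuous, with
$$\partial_s\Phi=\hat r\int_0^Te^{-\hat ru}f(s+u)\,du+e^{-\hat rT}f(s+T)-f(s).$$
For $|s|\le T\wedge1$, both $|f(s)|$ and $|f(s+T)|$ are at most $C(T\wedge1)$. Also
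$$\Phi\ge c\int_0^Te^{-\hat ru}\,du\ge c(T\wedge1)(1+e^{-\hat rT}).$$
Hence $|\partial_s\Phi|\le C_1\Phi$, as required.

In (B.1), the weight $\mathbb E[e^{-u+\Xi_u}\mathbf 1_{u<\tau}]$ equals $e^{-\hat ru}$ times $\mathbb E[e^{-\kappa W_u-\kappa^2u/2}\mathbf 1_{u<\tau}]$. The last factor is nonincreasing in $u$, so it is a mixture of indicators of intervals $[0,T)$ with $T\le\infty$. The right side of (B.1) is therefore nonpositive when the two dates are $t$ and $t+s$, in either order, and $x_1-x_2\ge C_1|s|$. This proves (B.5).

*Step 2: the cost of revising inside the band.* Let $d=\frac14\log(1+k/2)$. By (B.2), $\psi(t,x)\ge0$ for $x\le a(t)+4d$.

Fix a good $t$ and $0<m\le d$. Apply (B.1) with $t_1=t_2=t$, $x_1=a(t)+m$, and $x_2=a(t)+m/2$. Let $\tau_0$ be the minimum of $1/2$, $d/C_1$, and the exit time of $\Xi_s-C_1s$ from $(-m/2,d)$.

At a first revision before $\tau_0$, (B.3) and (B.5) applied to the left limit of the state would give $0\le\Psi<k$, which contradicts (3). So neither plan revises before $\tau_0$, and $\tau\ge\tau_0$.

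The motion $\Xi_s-C_1s$ reaches $d/2$ before $-m/2$ with probability at least $cm$, which gives $\mathbb E\tau_0\ge cm$. The integrand of (B.1) is negative, and it is at most $-cm$ before $\tau_0$. Therefore
$$\psi(t,a(t)+m)\le k-cm^2\qquad(0\le m\le d).\tag{B.6}$$

*Step 3: local coordinates.* Fix $l\le1/3$ with $1/l$ an integer and $4C_1l\le d/8$. Some subinterval $[s_0+l,s_0+2l]$ of $[1,2]$ contains a set $G$ of good dates of measure at least $l/2$. Put
$$I'=[s_0,s_0+3l],\qquad I=[s_0+l,s_0+3l],$$
$$\tilde a(s)=\inf_{t\in G}\big(a(t)+C_1|s-t|\big),\qquad Z=S-\tilde a,\qquad B=\Xi-\tilde a .$$
The function $\tilde a$ is Lipschitz with constant $C_1$. Thus $B$ is a Brownian motion with volatility $\kappa$ and bounded deterministic drift, and $Z=v^*+B$.

By (B.5), $|a(s)-a(t)|\le C_1|s-t|$ for $t\in G$ and $s\in I'$. Combining (B.3), (B.5), and (B.6) gives, for $s\in I'$,
$$-d/8\le-2C_1\operatorname{dist}(s,G)\le Z_s\le C,\tag{B.7}$$
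$$\Psi_s\le k-c\min\{Z_s^+,d\}^2,\qquad \Psi_s\ge0\ \text{ if }Z_s\le d .\tag{B.8}$$
The statements in (B.8) also hold with $Z_{s-}$. Hence $v^*$ increases only when $Z_{s-},Z_s\le0$, and it decreases only when $Z_{s-},Z_s>d$.

Considering the last increase in $(s,u]$, we obtain
$$Z_u\le\max\Big\{Z_s+B_u-B_s,\ \max_{s\le s'\le u}(B_u-B_{s'})\Big\}\le Z_s^++\operatorname{osc}_{[s,u]}B .\tag{B.9}$$
It follows that
$$\mathbb P(Z_u\le m)\ge cm\qquad(s_0+l/2\le u\le s_0+3l,\ \ 0<m\le d).\tag{B.10}$$
Indeed, by (B.9) with $s=s_0$, it suffices that $s'\mapsto B_u-B_{u-s'}$ stay below $m$ on $[0,u-s_0]$ and end below $-C$. This process is dominated by a Brownian motion with constant drift. The reflection principle and Girsanov's theorem give the bound.

To prove (i), require $Z_{s_0+l/2}\le d/8$. Require also that $B_s-B_{s_0+l/2}$ stay in $[-d/16,9d/16]$ until $s_0+3l$ and be at least $7d/16$ on $I$. These two events are independent, and each has probability at least $c$.

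On their intersection, (B.9) gives $Z\le3d/4$ from $s_0+l/2$ to $s_0+3l$, so $v^*$ does not decrease there. Then (B.7) gives $Z\ge d/4$ on $I$. By (B.8), $0\le\Psi\le k-c$ on $I$, which proves (i).

*Step 4: nearly optimal plans agree with $v^*$ near the boundary.* Put $\omega=\sqrt\eta$. Take $\eta$ small enough that $\eta\le l/2$, $2C_1\eta\le\omega$, and $21\omega\le d/2$. Let $D=w-v^*$ and $Q=\min\{D^2,\eta\}$. Since $z\ge c$, identity (6) gives
$$\mathbb E\int_{I'}Q_s\,ds+\mathbb E\int_{I'}(k-|\Psi|)\,|dw|\le C\mathcal L(w).\tag{B.11}$$

Choose $F\in C^2(\mathbb R)$ supported in $[\omega/2,d]$ with
$$0\le F(m)\le22m^+,\qquad |F'|\le C,\qquad F''\ge\omega^{-1}\mathbf 1_{[\omega,21\omega]}-C .$$
For example, take a convex function that vanishes below $\omega/2$, has second derivative $1/\omega$ on $[\omega,21\omega]$, and has slope at most $22$. Multiply it by a fixed cutoff between $d/2$ and $d$.

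Revisions of $v^*$ occur only where $F$ and $F'$ vanish. So $F(Z)$ is continuous on $I'$, and
$$dF(Z)=F'(Z)\,dB+\tfrac12\kappa^2F''(Z)\,ds .$$
Where $F(Z)>0$, we have $|dQ|\le2\omega|dw|$, and (B.8) gives $\omega F(Z)\le44Z^2\le C(k-|\Psi|)$.

Let $\chi:I'\to[0,1]$ be a fixed smooth function that vanishes at the ends of $I'$ and equals one on $[s_0+l,s_0+5l/2]$. Integrate $\chi F(Z)Q$ by parts over $I'$ and take expectations. With (B.11) this gives
$$\frac{\kappa^2}{2\omega}\,\mathbb E\int_{I'}\chi Q\,\mathbf 1_{\{\omega\le Z\le21\omega\}}\,ds\le C\,\mathbb E\int_{I'}Q\,ds+\mathbb E\int_{I'}F(Z)\,|dQ|\le C\mathcal L(w).$$
Together with (B.11), we conclude that
$$\int_{I'}\chi(s)\,\mathbb P\big(\omega\le Z_s\le21\omega,\ |D_s|\ge\omega\big)\,ds\le C\omega\,\frac{\mathcal L(w)}\eta,\qquad \int_{I'}\mathbb P(|D_s|\ge\omega)\,ds\le C\,\frac{\mathcal L(w)}\eta .\tag{B.12}$$

*Step 5: forced revisions.* For $t\in G$, let $E_t$ be the event on which all of the following hold:

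- $Z_{t-\eta}\le\omega$;
- the oscillation of $B$ is at most $3\omega$ on $[t-\eta,t]$ and at most $20\omega$ on $[t-\eta,t+\eta]$;
- $B_t-B_{t-\eta}\ge2\omega$, $\ B_{t+\eta/2}-B_t\le-10\omega$, and $B_{t+\eta}-B_{t+\eta/2}\ge2\omega$.

By (B.10), independence of increments, Brownian scaling, and Girsanov's theorem, $\mathbb P(E_t)\ge c\omega$.

On $E_t$, (B.7) and (B.9) give $-\omega\le Z\le21\omega$ throughout $[t-\eta,t+\eta]$. Hence $v^*$ is nondecreasing there, and
$$Z_t\in[\omega,4\omega],\qquad Z_{t+\eta}\in[\omega,21\omega],\qquad \Delta_tv^*\ge Z_{t+\eta/2}-Z_t+10\omega\ge5\omega .$$
On the event $A$ of part (i), $\Delta_tv^*=0$. Unless $|D_t|\ge\omega$ or $|D_{t+\eta}|\ge\omega$, we therefore have $\Delta_tw\ge3\omega$ on $E_t$ and $\Delta_tw\le2\omega$ on $A$.

The first bound in (B.12) controls these exceptions on $E_t$, and the second controls them on $A$. If $\mathcal L(w)/\eta$ is below a small constant, Markov's inequality shows that, on a subset of $G$ of at least half its measure,
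$$\mathbb P(\Delta_tw\ge3\omega)\ge c\omega,\qquad \mathbb P(\Delta_tw\le2\omega)\ge c .$$
Independence of $w$ and $w'$ now gives (7). ∎
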